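# Inferring the Conditional Mean without Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss showed that the conditional mean of a square integrable stationary time series can be estimated along stopping times, with almost surely vanishing error, if it is an almost surely continuous function of the past. We need only a first moment, and we replace continuity by a rate condition. The quantity involved tends to zero for every integrable process and is eventually zero under continuity. Any prescribed rate of decay suffices, however slow. Conversely, a family of rates can be served by one scheme, of whatever kind, only if a single rate dominates the family. One explicit scheme is consistent for all almost surely continuous processes, all Gaussian and log-concave processes, all signals observed in mildly regular noise, and all Markov chains with countably many states.

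*Keywords:* nonparametric estimation, stationary processes, stopping times.

## Introduction and Statement of Results

A forecaster watches a real-valued stationary time series of unknown law. Having seen $X_0,\dots,X_n$, the forecaster wants to report $E(X_{n+1}\mid X_0,\dots,X_n)$ with an error that vanishes almost surely. The question goes back to Cover (1975). Bailey (1976) and Ryabko (1988) showed that it has no solution if a forecast is due at every $n$; see also Györfi, Morvai and Yakowitz (1998). Morvai (2003) solved it for binary processes by letting the forecaster choose when to speak.

For real values, Morvai and Weiss (2005) used the recurrence times of quantized blocks. Their theorem has three parts. If $EX_0^2<\infty$, their estimate is consistent for the conditional mean given the quantized observations. It is consistent for the conditional mean given the actual observations if, in addition, the process is *almost surely continuous*. This means that $E(X_1\mid \dots,X_{-1},X_0)$, restricted to some set of probability one, is continuous in the product topology. Finally, their estimate fails for a certain Markov chain with countably many states.

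Morvai and Weiss (2004) obtained much more frequent forecasts under the same continuity hypothesis. Molnár-Sáska and Morvai (2010) studied the Gaussian case, and Morvai and Weiss (2021) studied consistency, integrability and asymptotic normality of intermittent estimators. To our knowledge, almost sure continuity has remained the hypothesis under which general real-valued processes could be treated. It is restrictive: it fails even for a Gaussian moving average of order one.

Here we weaken this hypothesis and show that the new condition is sharp. Throughout, $X=\{X_n\}_{n=-\infty}^{\infty}$ is stationary, $E|X_0|<\infty$, and $X_m^n=(X_m,\dots,X_n)$. Ergodicity is not assumed.

A *scheme* consists of stopping times $\tau_1,\tau_2,\dots$ of $X_0^\infty$, strictly increasing as long as they are finite, and Borel functions $h_j$ of $X_0^{\tau_j}$. It *halts* on a process if all the $\tau_j$ are almost surely finite. It is *consistent* for the process if it halts and
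$$h_j-E(X_{\tau_j+1}\mid X_0^{\tau_j})\to0\quad\text{almost surely.}$$

Fix a nondecreasing unbounded sequence of positive integers $r(0),r(1),\dots$, for instance $r(k)=2^k$. For a word $w=(w_0,\dots,w_k)$ of real numbers, let $Q(w)$ be obtained by rounding each letter down to a multiple of $2^{-r(k)}$. Thus the precision depends on the length of the word. The $\sigma$-fields $\mathcal G_k=\sigma(Q(X_{-k}^0))$ increase to $\sigma(X_{-\infty}^0)$. Put
$$e=E(X_1\mid X_{-\infty}^0),\qquad e_k=E(X_1\mid X_{-k}^0),\qquad g_k=E(X_1\mid\mathcal G_k),$$
$$p_k(\epsilon)=P(|e_k-g_k|>\epsilon\mid\mathcal G_k).$$
We regard these as Borel functions of the past. The number $p_k(\epsilon)$ is the proportion of the current quantization cell on which rounding changes the forecast by more than $\epsilon$. We shall see that it always tends to zero, and that it is eventually equal to zero for an almost surely continuous process.

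**Definition.** A *rate* is a positive nonincreasing sequence $\phi(k)$ tending to zero. The class $\mathcal C_\phi$ consists of the integrable stationary processes such that, for every $\epsilon>0$,
$$\sup_k p_k(\epsilon)/\phi(k)<\infty\quad\text{almost surely.}$$

We now describe the scheme attached to a rate $\phi$. Let $\lambda_0=0$ and
$$\lambda_{n+1}=\lambda_n+\min\{t>0:\ Q(X_t^{\lambda_n+t})=Q(X_0^{\lambda_n})\},\qquad m_n=\frac1n\sum_{j=0}^{n-1}X_{\lambda_j+1}.\tag{1}$$
This is the recurrence construction of Morvai and Weiss (2005), with the precision tied to the length of the block instead of the number of recurrences.

We retain only some of these times. Fix an infinite set $\mathcal N$ of positive integers with $\sum_{n\in\mathcal N}\phi(n)<\infty$. Call a word $w_0^k$ *$j$-clean* if $k\ge j$ and, for each $0\le i\le j$, at most $k/j$ indices $t$ satisfy
$$0<|w_t-w_{k-i}|<2^{-r(k)}.$$
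Let $n_0=0$, and let $n_j$ be the least $n>n_{j-1}$ in $\mathcal N$ for which $X_0^{\lambda_n}$ is $j$-clean. The scheme is
$$\tau_j=\lambda_{n_j},\qquad h_j=m_{n_j}.\tag{2}$$

**Theorem 1.** *Let $\phi$ be any rate, and let $X$ be stationary with $E|X_0|<\infty$. Then the scheme (2) halts. Almost surely the limits $\tilde X_{-i}=\lim_nX_{\lambda_n-i}$, $i\ge0$, exist, and*
$$\lim_{n\to\infty}m_n=\lim_{n\to\infty}E\big(X_{\lambda_n+1}\mid Q(X_0^{\lambda_n})\big)=e(\tilde X).\tag{3}$$
*If $X\in\mathcal C_\phi$, then almost surely*
$$\lim_{n\to\infty,\ n\in\mathcal N}\big|m_n-E(X_{\lambda_n+1}\mid X_0^{\lambda_n})\big|=0,$$
*so (2) is consistent. The scheme (2) is also consistent if $X$ is a Markov chain, of any finite order, with countably many values.*

The next theorem shows how large these classes are.

**Theorem 2.**

(a) *Every integrable stationary process belongs to $\mathcal C_\phi$ for some rate $\phi$.*

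(b) *If it is almost surely continuous, or takes finitely many values, it belongs to $\mathcal C_\phi$ for every rate $\phi$.*

(c) *For $r(k)=2^k$ and $\phi(k)=(k+1)^{-2}$, the class $\mathcal C_\phi$ also contains the following processes.*

1. *All stationary processes with log-concave finite-dimensional distributions, and in particular all stationary Gaussian processes.*
2. *All linear processes $X_n=\mu+\sum_{i\in\mathbb Z}a_i\zeta_{n-i}$ with $\sum a_i^2<\infty$, where the $\zeta_i$ are i.i.d. with mean zero, variance one and a density of finite Fisher information.*
3. *All processes $X_n=S_n+\zeta_n$, where $S$ is any integrable stationary process and the $\zeta_n$ are i.i.d., integrable and independent of $S$, with a density $\psi$ satisfying, for some $\alpha>0$,*
$$\int|\psi(x+t)-\psi(x)|\,dx=O\big((\log(1/|t|))^{-\alpha}\big)\quad\text{as }t\to0.$$

The counterexample of Morvai and Weiss concerns their own estimate. The following one applies to every scheme, and it can be placed in any class whose rate is too slow infinitely often.

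**Theorem 3.** *Let $0<\gamma<1$. Suppose that a scheme $(\tau_j,h_j)$ halts on every ergodic, almost surely continuous process with values in $[-1,1]$. Then there is a rate $\rho$ with the following property. For every rate $\phi$ such that $\phi(k)>\rho(k)$ infinitely often, there is an ergodic process in $\mathcal C_\phi$, with values in a countable subset of $[-1,1]$, on which the scheme halts and*
$$\limsup_{j\to\infty}\big|h_j-E(X_{\tau_j+1}\mid X_0^{\tau_j})\big|\ge\gamma\quad\text{almost surely.}$$

**Corollary.** *Let $\Phi$ be a nonempty family of rates. Some scheme is consistent for every process in $\bigcup_{\phi\in\Phi}\mathcal C_\phi$ if and only if there is a rate $\rho$ with $\phi=O(\rho)$ for each $\phi\in\Phi$. In that case the scheme (2) attached to $\rho$ is such a scheme.*

**Remarks.**

Theorems 1 and 2(b) give both positive conclusions of Morvai and Weiss (2005) for the modified scheme, under a first moment. The Markov chain that defeats their estimate is covered by the last assertion of Theorem 1. Cleanness is needed only for that assertion.

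To see that Theorem 2(c) goes beyond continuity, take $X_n=\zeta_n+\zeta_{n-1}/2$ with independent standard normal $\zeta_n$. Given $X_{-k}^0$, the variable $e=\zeta_0/2$ has a nondegenerate normal law. It is therefore essentially unbounded on every cylinder of positive probability, and the process is not almost surely continuous.

Morvai and Weiss (2005) remark that a second scheme, based on exact repetitions, handles square integrable processes with countably many values. By Theorem 3 their two schemes cannot be merged. No scheme is consistent both for all bounded almost surely continuous processes and for all bounded countably valued ones. In particular, the Markov assumption in Theorem 1 cannot be deleted.

The error in Theorem 3 is essentially as large as possible, since the constant forecast $0$ never errs by more than $1$.

The necessity in the Corollary concerns unions of the classes $\mathcal C_\phi$, not arbitrary families of processes. We make no attempt to keep the stopping times small.

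## Proofs

Let $T$ be the left shift. The backward counterparts of the times (1) are $L_0=0$ and
$$L_{n+1}=L_n+\min\{t>0:\ Q(X_{-L_n-t}^{-t})=Q(X_{-L_n}^0)\}.$$
There are only countably many quantized words, so all $\lambda_n$ and $L_n$ are almost surely finite by Poincaré recurrence. Both are at least $n$. Steps 1 and 2 adapt the comparison of forward and backward recurrences from Morvai (2003) and Morvai and Weiss (2005).

### Proof of Theorem 1

**Step 1.** *For every $n$, the sequence $T^{\lambda_n}X$ has the law of $X$.*

Let $\mathcal S_0$ be the set of words of length one. Let $\mathcal S_{n+1}$ consist of the words $w_0^l$ for which there is a $k<l$ such that $w_0^k\in\mathcal S_n$, and $Q(w_t^{t+k})=Q(w_0^k)$ holds for $t=l-k$ but for no $0<t<l-k$.

The word $Q(w)$ determines the $Q$-image of each subword of $w$. By induction, membership of $w$ in $\mathcal S_n$ depends only on $Q(w)$. Hence the prefix $w_0^k$ and the suffix $w_{l-k}^l$ play symmetric roles in the definition of $\mathcal S_{n+1}$. A second induction gives
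$$\{\lambda_n=l\}=\{X_0^l\in\mathcal S_n\},\qquad\{L_n=l\}=\{X_{-l}^0\in\mathcal S_n\}.\tag{4}$$
Thus, for every Borel set $A$,
$$P(T^{\lambda_n}X\in A)=\sum_lP(T^lX\in A,\ X_0^l\in\mathcal S_n)=\sum_lP(X\in A,\ L_n=l)=P(X\in A).$$
Also $L_n(T^{\lambda_n}X)=\lambda_n$ by (4).

**Step 2.** *The sequence $\tilde X$ exists and has the law of $X_{-\infty}^0$.*

By Step 1 the words $Z_n=Q(X_0^{\lambda_n})$ and $Z_n'=Q(X_{-L_n}^0)$ have the same law. A word in $\mathcal S_{n+1}$ has exactly one prefix and one suffix in $\mathcal S_n$, and these have the same $Q$-image. So the same map takes $Z_{n+1}$ to $Z_n$ and $Z'_{n+1}$ to $Z'_n$. It follows that the whole sequences $(Z_n)$ and $(Z_n')$ have the same law, and that the $\sigma$-fields $\mathcal F_n=\sigma(Z_n)$ increase.

The letter of $Z'_n$ lying $i$ places before its last letter converges to $X_{-i}$. Hence the corresponding letter of $Z_n$ converges almost surely, and so does $X_{\lambda_n-i}$. Moreover, $((Z_n),\tilde X)$ has the law of $((Z'_n),X_{-\infty}^0)$. In particular, almost surely,
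$$Q(\tilde X_{-\lambda_n}^0)=Q(X_0^{\lambda_n})\quad\text{for all }n.\tag{5}$$

We record a consequence. Let $f_k$ be functions of the two-sided sequence that are dominated by one integrable function, and let $\bar f_k=E(f_k(X)\mid\mathcal G_k)$. Then
$$E\big(f_{\lambda_n}(T^{\lambda_n}X)\mid\mathcal F_n\big)=\bar f_{\lambda_n}(\tilde X).\tag{6}$$
Indeed, for a quantized word $z\in\mathcal S_n$ of length $l+1$, the atom $\{Z_n=z\}$ equals $\{Q(X_0^l)=z\}$ by (4). On this atom, (6) follows from stationarity and (5).

**Step 3.** *Proof of (3).*

Put $Y_j=X_{\lambda_j+1}$, which has the law of $X_1$. By (6), Step 2 and martingale convergence,
$$E(Y_j\mid\mathcal F_j)=g_{\lambda_j}(\tilde X)\to e(\tilde X)\quad\text{almost surely.}\tag{7}$$

For the averages we use Kolmogorov's truncation. Round $Y_j$ down to a multiple of $2^{-r(j)}$, and let $Y_j'$ be the point of $[-j,j]$ nearest to the result. Since $\lambda_{j+1}\ge\lambda_j+1>j$, the variable $Y'_j$ is $\mathcal F_{j+1}$-measurable. We have
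$$|Y_j'-Y_j|\le2^{-r(j)}+(|Y_j|-j)^+.\tag{8}$$
As $\sum_jP(|X_1|>j)<\infty$, this tends to zero almost surely. Furthermore,
$$\sum_{j\ge1}j^{-2}E(Y_j')^2\le\sum_{j\ge1}j^{-2}E\min(|X_1|+1,j)^2<\infty.$$
By martingale convergence and Kronecker's lemma, the averages of $Y_j'-E(Y_j'\mid\mathcal F_j)$ tend to zero almost surely.

Finally, (6) and (8) show that, for every positive integer $c$,
$$\limsup_j\big|E(Y_j'-Y_j\mid\mathcal F_j)\big|\le E\big((|X_1|-c)^+\mid X_{-\infty}^0\big)(\tilde X).$$
The right side decreases to zero almost surely as $c\to\infty$. Together with (7), this gives $m_n\to e(\tilde X)$.

**Step 4.** *If $X\in\mathcal C_\phi$, the error tends to zero along $\mathcal N$.*

By stationarity, $E(X_{\lambda_n+1}\mid X_0^{\lambda_n})=e_{\lambda_n}(T^{\lambda_n}X)$. By (5), $g_{\lambda_n}(\tilde X)=g_{\lambda_n}(T^{\lambda_n}X)$. Let $A_n$ be the event that these two quantities differ by more than $\epsilon$. By (6) and Step 2 there is an almost surely finite random variable $C$ with
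$$P(A_n\mid\mathcal F_n)=p_{\lambda_n}(\epsilon)(\tilde X)\le C\phi(\lambda_n)\le C\phi(n).$$
So the sums $c_n=\sum_{i\in\mathcal N,\,i\le n}P(A_i\mid\mathcal F_i)$ are almost surely bounded.

The events $A_n$ need not be adapted to this filtration, but the required half of the conditional Borel–Cantelli lemma still holds (cf. Chen (1978)). Indeed, $c_n$ is $\mathcal F_n$-measurable, so for each constant $c>0$,
$$E\sum_{n\in\mathcal N}1_{A_n}1_{\{c_n\le c\}}=E\sum_{n\in\mathcal N}P(A_n\mid\mathcal F_n)1_{\{c_n\le c\}}\le c.$$
Hence almost surely only finitely many $A_n$ with $n\in\mathcal N$ occur. Since $\epsilon$ is arbitrary, the claim follows from (3) and (7).

**Step 5.** *The scheme (2) always halts, and it is consistent for countably valued Markov chains.*

We prove that it halts and that, if $X$ has countably many values, then almost surely, for each $i\ge0$,
$$X_{\tau_j-i}=\tilde X_{-i}\quad\text{for all large }j.\tag{9}$$
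Both are properties of the sample path that do not refer to its law. By ergodic decomposition, we may assume in proving them that $X$ is ergodic. Let $\mu$ be the law of $X_0$.

By the ergodic Glivenko–Cantelli theorem, almost surely the frequencies of all intervals in $X_{-k}^0$ converge to their $\mu$-measures. For every $x$ we have $\mu\{y:0<|y-x|<\delta\}\to0$ as $\delta\to0$. Hence, for fixed $j$, the word $X_{-k}^0$ is almost surely $j$-clean for all large $k$. By Step 1,
$$P(X_0^{\lambda_n}\text{ is $j$-clean})=P(X_{-L_n}^0\text{ is $j$-clean})\to1.$$
Thus almost surely infinitely many $n\in\mathcal N$ give a $j$-clean word, and the scheme halts.

If $X$ has countably many values, then $\tilde X_{-i}$ is an atom of $\mu$ by Step 2. For large $j$ it therefore occurs more than $\tau_j/j$ times in $X_0^{\tau_j}$. By (5), its distance from $X_{\tau_j-i}$ is less than $2^{-r(\tau_j)}$. Cleanness now forces (9).

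For a Markov chain of order $m$, all $e_k$ with $k\ge m$ coincide with $e$, which is a function of the last $m$ coordinates. So (9) gives $E(X_{\tau_j+1}\mid X_0^{\tau_j})=e(\tilde X)$ for large $j$, and (3) completes the proof. ∎

### Proof of Theorem 2

**Step 6.** *Proof of (a) and (b).*

Both $e_k$ and $g_k$ converge to $e$ almost surely, so the events $H_l=\{\sup_{k\ge l}|e_k-g_k|>\epsilon\}$ decrease to a null set. For $k\ge l$ we have $p_k(\epsilon)\le P(H_l\mid\mathcal G_k)$, and the right side tends to $1_{H_l}$. Hence $p_k(\epsilon)\to0$ almost surely. Choose $0=k_1<k_2<\cdots$ with
$$P\Big(\sup_{k\ge k_j}p_k(1/j)>1/j\Big)\le2^{-j},$$
and put $\phi(k)=1/j$ for $k_j\le k<k_{j+1}$. The Borel–Cantelli lemma gives (a).

Suppose that $e$ is continuous on a set $B$ of probability one. For almost every $x\in B$, the cells of the $\mathcal G_k$ that contain $x$ have positive probability and shrink to $x$. For large $k$, therefore, $|e-e(x)|\le\epsilon/2$ almost everywhere on the cell. The cell belongs to both $\mathcal G_k$ and $\sigma(X_{-k}^0)$, so $g_k$ and $e_k$ satisfy the same bound there. Thus $p_k(\epsilon)(x)=0$.

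If $X$ takes finitely many values, then $e_k=g_k$ for large $k$. This proves (b).

**Step 7.** *A bound in terms of translations, and the proof of (c3).*

Write $d=k+1$ and $\eta=2^{-2^k}$. For (c) it is enough to show that
$$P(|e_k-g_k|>\epsilon)=O(d^{-4}),\tag{10}$$
since then $\sum_k(k+1)^2p_k(\epsilon)$ has finite expectation.

For an integrable function $u$ on a Euclidean space, let $\omega(u)$ be the supremum of $\|u(\cdot+v)-u\|_1$ over vectors $v$ that are parallel to a coordinate axis and have $|v|\le\eta$. On $\mathbb R^d$, let $\bar u$ be obtained by averaging $u$ over each quantization cube. Averaging in a single coordinate is an $L^1$ contraction and moves $u$ by at most $2\omega(u)$. Telescoping over the coordinates gives $\|u-\bar u\|_1\le2d\,\omega(u)$.

Suppose that $X_{-k}^0$ has a density $f$, and put $u=e_kf$. Then $\bar u=g_k\bar f$, so
$$(e_k-g_k)f=(u-\bar u)+g_k(\bar f-f).$$
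Splitting according to whether $|g_k|>d^4$, we obtain
$$P(|e_k-g_k|>\epsilon)\le d^{-4}E|X_1|+\frac{2d}{\epsilon}\big(\omega(u)+d^4\omega(f)\big).\tag{11}$$

In case (c3),
$$f(x)=E\,\psi^{\otimes d}(x-S_{-k}^0),\qquad u(x)=E\big[(S_1+E\zeta_1)\,\psi^{\otimes d}(x-S_{-k}^0)\big].$$
Therefore $\omega(f)\le\omega(\psi)$ and $\omega(u)\le(E|S_1|+E|\zeta_1|)\,\omega(\psi)$. Since $\omega(\psi)=O(2^{-\alpha k})$, (11) gives (10).

**Step 8.** *Proof of (c1) and (c2).*

These processes have a finite variance $s_0^2$. Let $s_d^2$ be the least mean square error in predicting $X_1$ by an affine function of $X_{-k}^0$. For each $k$ we distinguish two cases.

Suppose first that $s_d\le d^{-4}$. The number $s_d^2$ is the minimum, over real monic polynomials of degree $d$, of the integral of their squared modulus against the spectral measure. We use the classical reflection of roots. Replacing a root $z$ with $|z|>1$ by $1/\bar z$ divides the modulus on the unit circle by $|z|$. Hence some real minimizer has all its roots in the closed unit disc. The coefficients of the corresponding predictor $\ell$, apart from its constant term, have absolute sum at most $2^d$. Since $\ell(Q(X_{-k}^0))$ is $\mathcal G_k$-measurable,
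$$E|e_k-g_k|\le2E\big|e_k-\ell(Q(X_{-k}^0))\big|\le2(d^{-4}+2^d\eta).$$
This gives (10) for these $k$.

Suppose next that $s_d>d^{-4}$. Let $V=X_{-k}^1$, a vector of dimension $D=d+1$. Let $\Sigma$ be its covariance matrix and $\kappa^2$ the least eigenvalue of $\Sigma$. Since $\det\Sigma=s_0^2\cdots s_d^2\ge d^{-8D}$ and $\operatorname{tr}\Sigma=Ds_0^2$,
$$\kappa^2\ge d^{-8D}(Ds_0^2)^{-d}.$$
We claim that $V$ has a density $F$ with
$$\|F(\cdot+v)-F\|_1\le CD|v|/\kappa\quad\text{for all }v,\tag{12}$$
where $C$ does not depend on $k$. Granting this, $\omega(F)\le\exp(O(D\log D))\,2^{-2^k}$. Now $f(x)=\int F(x,y)\,dy$ and $u(x)=\int yF(x,y)\,dy$. Thus $\omega(f)\le\omega(F)$ and, by the Cauchy–Schwarz inequality, $\omega(u)\le(2EX_1^2\,\omega(F))^{1/2}$. Again (11) gives (10). It remains to prove (12).

In case (c2), write $V=EV+A\zeta$, where $AA^*=\Sigma$. The matrix $A$ has $D$ linearly independent columns, so $V$ has a density. The sequence $z=A^*\Sigma^{-1}v\in\ell^2$ satisfies $Az=v$ and $|z|\le|v|/\kappa$. We compare $\zeta$ with $\zeta+z$ as in Shepp (1965). If $\psi$ is the density of $\zeta_0$, finite Fisher information means that $J=\|(\sqrt\psi)'\|_2<\infty$. The Hellinger affinity of $\psi$ and its translate by $t$ is at least $1-J^2t^2/2$. Affinities multiply over independent coordinates, so that of the laws of $\zeta$ and $\zeta+z$ is at least $1-J^2|z|^2/2$. Their $L^1$ distance is therefore at most $2J|z|$, which gives (12).

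In case (c1) we use two standard facts. A log-concave law with nonsingular covariance has a log-concave density, and its linear images are log-concave (Borell (1975)). A log-concave density on the line with variance one is bounded by $1$ (Lovász and Vempala (2007), Lemma 5.5).

Integrating $F((x+y)/2)\ge\sqrt{F(x)F(y)}$ in $x$ shows that $M=\sup F$ is finite and that $\sqrt M\int\sqrt F\le2^D$. The convex set $K=\{F\ge4^{-D-1}M\}$ therefore satisfies
$$P(V\notin K)\le2^{-D-1}\sqrt M\int\sqrt F\le\tfrac12.$$
Every one-dimensional orthogonal projection of $V$ has density at most $1/\kappa$. So $K$ has width at least $\kappa/2$ in every direction, and $K-K$ contains the open ball of radius $\kappa/2$ about the origin.

For $y\in K$ and $0<t<1$, log-concavity gives $F((1-t)x+ty)\ge4^{-(D+1)t}F(x)$. Thus the density $F_y$ of $(1-t)V+ty$ satisfies
$$F\ge(1-t)^D4^{-(D+1)t}F_y\ge(1-4Dt)F_y,$$
and $\|F-F_y\|_1\le8Dt$. If $0<|v|<\kappa/4$, take $t=4|v|/\kappa$ and write $v=t(y-y')$ with $y,y'\in K$. Then $F_y$ is the translate of $F_{y'}$ by $v$, so
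$$\|F(\cdot+v)-F\|_1\le16Dt=64D|v|/\kappa.$$
For $|v|\ge\kappa/4$ the bound $64D|v|/\kappa$ is trivial. ∎

### Proof of Theorem 3

We defeat the scheme in stages, as in Bailey (1976) and Ryabko (1988). At each stage, information is hidden in a large random table, a device familiar from lower bounds in pattern recognition (Devroye (1982)). We must also ensure that the limiting process obeys the given rate.

Choose $a\in(1/2,1)$ so that, with $b=1-a$, the number $\beta=a^2-b-\gamma$ is positive. The intervals $I_s=[3^{-s}b,\,2\cdot3^{-s}b]$, $s\ge1$, are disjoint. Let $U_{t,s}$, for $t\in\mathbb Z$ and $s\ge0$, be independent and uniform on $(0,1)$.

The process of stage $s$ will have the form
$$X_t^{(s)}=aB_t^{(s)}+W_t^{(s)}.$$
The *label* $W_t^{(s)}$ is a function of $U_{t,1},\dots,U_{t,s}$. It takes finitely many values in $\{b\}\cup I_1\cup\dots\cup I_s$, and lies in each of these intervals with positive probability. The *sign* $B_{t+1}^{(s)}$ equals $1$ if $U_{t+1,0}<(1+\Theta_t^{(s)})/2$, and $-1$ otherwise. Here the *bias* is
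$$\Theta_t^{(s)}=\theta_s(\dots,W_{t-1}^{(s)},W_t^{(s)}),$$
where $\theta_s$ depends only on the ages and values of the most recent labels in $I_1,\dots,I_s$. Since $b<a$, an observation determines its sign and its label.

We start with $W_t^{(0)}=b$ and $\theta_0=0$, and with the parameters $\delta_0=b$ and $N_0=l_0=0$.

**Step 9.** *Construction of stage $s$ from stage $s-1$ and an arbitrary positive integer $q_s$.*

Put
$$\delta_s=\min\Big\{\frac{\delta_{s-1}}2,\ \frac{2^{-s}}{q_s+N_{s-1}+2}\Big\}.\tag{13}$$
Let $G_{s-1}$ be the least $g\ge0$ such that the labels of stage $s-1$ at times $-g,\dots,0$ meet each of $I_1,\dots,I_{s-1}$. Choose $\pi_s>0$ so small that the event
$$R_s=\{U_{t,s}<\pi_s\text{ for some }-G_{s-1}\le t\le0\}$$
has probability at most $\delta_s$. In particular, $\pi_s\le\delta_s$.

Call $t$ a *replacement time* if $U_{t,s}<\pi_s$. At these times the old label will be replaced by a point of $I_s$. Every time $t$ will also receive a *mark* $\xi_t\in\{-1,0,1\}$. If $W'$ is the resulting sequence of labels, the new bias at time $t$ is
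$$\begin{cases}a\xi_t&\text{if }\xi_t\ne0,\\[2pt] \theta_{s-1}(\dots,W'_{t-1},W'_t)/(1-\delta_s)&\text{if }\xi_t=0.\end{cases}\tag{14}$$
By induction its modulus is at most $a\prod_{i=1}^s(1-\delta_i)^{-1}$. This is at most $1$, because $\sum_{i\ge1}\delta_i\le b$.

First consider a *trial process* $X'$. Its new labels are uniform on $I_s$, and its marks equal $-1,0,1$ with probabilities $\delta_s/2,\ 1-\delta_s,\ \delta_s/2$. All these variables are independent of one another and of the $U$'s. As a factor of an i.i.d. sequence, $X'$ is ergodic. The mark $\xi_t$ is independent of the earlier marks and the observations up to time $t$, taken together. So (14) gives
$$E(X_1'\mid\dots,X'_{-1},X'_0)=a\,\theta_{s-1}(\dots,W'_{-1},W'_0)+EW_0'.$$
The old labels are isolated points of the set of possible labels. This function is therefore locally constant on a set of probability one, and the scheme halts on $X'$.

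Let $\sigma_s$ be the first time $t$ such that:

- $t=\tau_j$ for some $j\ge s$;
- a label in $I_s$ has appeared during $[0,t]$;
- $\xi_t\ne0$ and $\xi_th_j\le0$.

For the trial process the first two conditions hold infinitely often. Whenever they hold, the third has conditional probability at least $\delta_s/2$, given the observations so far and the earlier marks. Hence $\sigma_s$ is almost surely finite. Choose $N_s$ so that $P(\sigma_s>N_s)\le2^{-s-1}$ for the trial process.

Next we make the marks functions of the labels. Take an integer $M\ge2^{s+1}(N_s+2)^2$, points $v_1,\dots,v_M\in I_s$, and a table $\Xi(i,m)\in\{-1,0,1\}$, where $1\le i\le M$ and $m\ge0$. A replacement time $t$ receives the index $i(t)=\lceil MU_{t,s}/\pi_s\rceil$ and the label $v_{i(t)}$. For arbitrary $t$, put
$$\xi_t=\Xi(i(t'),\,t-t'),$$
where $t'\le t$ is the most recent replacement time.

For the moment, draw the $v_i$ uniformly from $I_s$ and the table entries from the law of the trial marks, all independently. Condition on the replacement times and on all $U_{t,i}$ with $i<s$. Consider the replacement times in $[0,N_s]$ together with the last one before $0$. With probability at least $1-2^{-s-1}$ their indices are distinct. Given distinct indices, their labels are independent and uniform, and $\xi_{-1},\dots,\xi_{N_s}$ are read from different entries of the table. The observations and marks on $[0,N_s]$ then have the same conditional law as in the trial process.

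Averaged over the points and the table, we thus have $P(\sigma_s>N_s)\le2^{-s}$ and $P(\xi_0\ne0)=\delta_s$. By Markov's inequality, we can fix distinct points and a table for which
$$P(\sigma_s>N_s)\le3\cdot2^{-s},\qquad P(\xi_0\ne0)\le3\delta_s.\tag{15}$$
These choices define $W^{(s)}$, and (14) defines $\theta_s$. The mark $\xi_t$ can now be read from the observations on $[0,t]$ once a label in $I_s$ has appeared there. So $\sigma_s$ is a stopping time of the observations.

Finally, choose $l_s>l_{s-1}$ so large that $P(G_s>l_s)\le2^{-s}$. We also require $2^{-r(l_s)}$ to be smaller than the distance from each point $\pm a+w$, with $w$ a label of stage $s$, to the other such points and to the intervals $\pm a+[0,\,2\cdot3^{-s-1}b]$. Quantization at this precision then identifies the labels of stage $s$, whatever labels are added later.

**Step 10.** *The rate $\rho$ and the limiting process.*

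Carry out Step 9 recursively for every finite increasing sequence $q_1<\dots<q_s$, fixing all choices once and for all. Only finitely many such sequences end in a given integer $q$. Hence there are integers $l^*(1)<l^*(2)<\cdots$ such that $l_s\le l^*(q_s)$ for every sequence. Define
$$\rho(k)=1/q\quad\text{for }l^*(q)\le k<l^*(q+1),$$
and $\rho(k)=1$ for $k<l^*(1)$.

Let $\phi$ be a rate that exceeds $\rho$ infinitely often. Since $\phi$ is nonincreasing, infinitely many $q$ satisfy $\phi(l^*(q))>1/q$. List them as $q_1<q_2<\cdots$ and use the corresponding stages. Then
$$\phi(l_s)>1/q_s\quad\text{for all }s\ge1.\tag{16}$$

If $R_s$ does not occur and the mark of stage $s$ at time $0$ vanishes, then $\Theta_0^{(s-1)}=(1-\delta_s)\Theta_0^{(s)}$. Therefore, by (15),
$$E|\Theta_0^{(s)}-\Theta_0^{(s-1)}|\le2\delta_s+6\delta_s+\delta_s=9\delta_s,\tag{17}$$
$$P(X_0^{(s)}\ne X_0^{(s-1)})\le\pi_s+\tfrac92\delta_s\le6\delta_s.\tag{18}$$
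Note that $\sum_{i>s}\delta_i\le2\delta_{s+1}$. Thus $\Theta_t^{(s)}$ converges almost surely and in $L^1$ to some $\Theta_t$, and $X_t^{(s)}$ is eventually equal to some $X_t=aB_t+W_t$.

The process $X$ takes countably many values in $[-1,1]$. It is a factor of an i.i.d. sequence, so it is stationary and ergodic. Passing to the limit also gives
$$E(X_1\mid U_{t,s}:\ t\le0,\ s\ge0)=a\Theta_0+EW_0.\tag{19}$$

**Step 11.** *The scheme fails on $X$.*

Let $P_s$ and $P_\infty$ be the laws of $X^{(s)}$ and $X$. By (13) and (18), the probability $\alpha_s$ that the two processes differ somewhere on $[0,N_s+1]$ is at most $6\cdot2^{-s}$.

Regard $\sigma=\sigma_s$ and the mark $\xi_\sigma$ of stage $s$ as functions of the observed path. Define
$$A_s=\{\sigma\le N_s,\ \ \xi_\sigma E_\infty(X_{\sigma+1}\mid X_0^\sigma)<\gamma\},\qquad\Psi_s=(\xi_\sigma X_{\sigma+1}-\gamma)1_{A_s}.$$
The event $A_s$ is determined by the observations up to time $\sigma$, so $E_\infty\Psi_s\le0$. On the other hand, (14) gives
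$$\xi_\sigma E_s(X_{\sigma+1}\mid X_0^\sigma)\ge a^2-b=\gamma+\beta\quad\text{on }\{\sigma\le N_s\},$$
so $E_s\Psi_s\ge\beta P_s(A_s)$. The function $\Psi_s$ depends only on $X_0^{N_s+1}$, and $|\Psi_s|\le2$. Hence $\beta P_s(A_s)\le4\alpha_s$. Using also (15), we get
$$P_\infty(A_s)\le(1+4/\beta)\alpha_s,\qquad P_\infty(\sigma_s>N_s)\le3\cdot2^{-s}+\alpha_s.$$

Both bounds are summable. Almost surely, for every large $s$, there is therefore a $j\ge s$ with $\tau_j=\sigma_s<\infty$ and
$$\xi_{\tau_j}h_j\le0,\qquad\xi_{\tau_j}E_\infty(X_{\tau_j+1}\mid X_0^{\tau_j})\ge\gamma.$$
So the scheme halts on $X$, and its error is at least $\gamma$ infinitely often.

**Step 12.** *The process $X$ belongs to $\mathcal C_\phi$.*

If none of $R_{s+1},R_{s+2},\dots$ occurs, then by induction $G_s\le G_{s+1}\le\cdots$, and $W$ agrees with $W^{(s)}$ on $[-G_s,0]$. Let $D_s$ be the event that $W_{-l_s},\dots,W_0$ meet each of $I_1,\dots,I_s$. Put $\Delta_s=\Theta_0-\theta_s(W_{-\infty}^0)$. This is well defined almost surely, since $\prod_i(1-\pi_i)>0$ and so every label has positive probability. By (17) and the bounds $P(R_i)\le\delta_i$,
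$$P(D_s^c)\le2^{-s}+2\delta_{s+1},\qquad E|\Delta_s|\le\sum_{i>s}(9\delta_i+2\delta_i)\le22\,\delta_{s+1}.$$

Let $k\ge l_s$. By the choice of $l_s$, both $D_s$ and $1_{D_s}\theta_s(W_{-\infty}^0)$ are $\mathcal G_k$-measurable. Hence (19) yields, on $D_s$,
$$e_k-g_k=a\big(E(\Delta_s\mid X_{-k}^0)-E(\Delta_s\mid\mathcal G_k)\big).$$
Fix $\epsilon>0$. Let $H_s$ be the event that one of the two martingales on the right exceeds $\epsilon/2$ in modulus for some $k$. Doob's maximal inequality gives $P(H_s)\le88\,\delta_{s+1}/\epsilon$.

On $D_s$ we have $p_k(\epsilon)\le P(H_s\mid\mathcal G_k)$ for all $k\ge l_s$. A second application of Doob's inequality gives
$$P\Big(\sup_{k\ge l_s}p_k(\epsilon)>\frac1{q_{s+1}}\Big)\le P(D_s^c)+\frac{88\,q_{s+1}\delta_{s+1}}{\epsilon}.$$
By (13) the right side is summable in $s$. In view of (16), almost surely, for all large $s$ and all $l_s\le k<l_{s+1}$,
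$$p_k(\epsilon)\le1/q_{s+1}<\phi(l_{s+1})\le\phi(k).$$
Thus $X\in\mathcal C_\phi$. ∎

### Proof of the Corollary

If $\phi=O(\rho)$, then $\mathcal C_\phi\subseteq\mathcal C_\rho$, so Theorem 1 gives sufficiency. Conversely, a scheme that is consistent on the union halts on all bounded almost surely continuous processes, by Theorem 2(b). Let $\rho$ be the rate that Theorem 3 supplies for this scheme and $\gamma=1/2$. No $\phi\in\Phi$ can exceed $\rho$ infinitely often, so each is $O(\rho)$. ∎
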